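# Higher-Order Differentiability and Stability of Joint Chance Constraints with an Application to Elliptic Control with a Lognormal Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract** A joint state chance constraint involves the maximum of a continuum of random functions and is usually treated as nonsmooth. We show that its probability function is of class $C^{m,1}$ on a Banach space of decisions if the data are smooth and the noise can vary the spatial derivatives up to order $2m$ independently at any $m+1$ active points. The noise is either a vector with a smooth, compactly supported density or a Gaussian field; in the latter case, quantitative bounds are required. No convexity is needed. If, in addition, a solution is regular and satisfies a second-order growth condition, then a model error of size $\delta$, measured in the maximum norm over space, moves it by only $O(\delta)$. For deterministic constraints the order is $\sqrt\delta$ in general. We verify the condition on the noise for boundary control of a semilinear elliptic equation whose only random input is a lognormal diffusion coefficient, assuming smooth data, a constant state bound, interior heating and boundary cooling. Matérn smoothness $\nu>2m-1$ then yields a probability function of class $C^{m,1}$.

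**Keywords** Chance constraints · Probability functions · Random diffusion coefficient · PDE constrained optimization

**Mathematics Subject Classifications** 90C15 · 90C34 · 49K20 · 60H07

## 1 Introduction

When a heated body has to be kept below a critical temperature, its conductivity is often known only statistically. The temperature $y$ produced by a control $u$ then depends on a random field $\xi$, and a natural safety requirement on the domain $\mathcal D$ is the joint state chance constraint

$$h(u):=\mathbb P\big(y(u,\xi,x)\le \bar y\quad\forall x\in\bar{\mathcal D}\big)\ge p .$$

Farshbaf-Shaker, Henrion and Hömberg [8] established semicontinuity, convexity and qualitative stability for such constraints in Banach spaces, and applied these results to a linear elliptic equation with a random source. They pointed out that random coefficients and nonlinear source terms lie outside their framework. They also named Lipschitz continuity and differentiability of $h$ as next steps towards efficient numerical methods.

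For infinitely many inequalities, the subsequent theory has been of first order. It provides subdifferential formulae when $\xi$ is a finite-dimensional elliptical vector and the constraint is convex in $\xi$ [1, 4, 10]. Gradients of sampled approximations are studied in [14, 20]. For finite systems, pairwise independence of the active gradients is a known criterion for differentiability [2]. Higher derivatives are available for a single inequality [3] and for nondegenerate linear systems [12]. Quantitative stability of solutions is known for convex finite-dimensional problems, in general with Hölder exponent $1/2$ [13].

The closest result of higher order that we know is due to Azaïs and Wschebor [5]: the maximum of a nondegenerate one-parameter Gaussian process with $C^{2m}$ paths has a $C^m$ distribution function. Gaussian probabilities are also smooth under Cameron–Martin shifts [6], but a boundary control does not act as a shift of the conductivity.

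The aim of this paper is to develop a theory of higher order that covers the two cases left open in [8]. There are three results.

1. The function $h$ is of class $C^{m,1}$ under a constraint qualification involving at most $m+1$ active points (Theorems 1 and 2). Active points may be degenerate, may merge and may form a continuum. The order $C^{m,1}$ cannot be improved to $C^{m+1}$.
2. Under the same qualification, a model error of size $\delta$ changes a regular solution with quadratic growth by $O(\delta)$ (Theorems 3 and 4). The error must be small together with its first derivatives in $(u,\xi)$ and have controlled second derivatives, but it may be arbitrarily rough in $x$.
3. For a semilinear equation in dimension two or three, with a constant bound, interior heating and boundary cooling, a sufficiently smooth and rich random conductivity satisfies the qualification (Theorems 5 and 6). No random source is needed.

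As in Uryasev's gradient formula [19] and in Malliavin calculus, we trade derivatives in $u$ for derivatives in $\xi$ and integrate by parts. Colliding points are handled by Kergin interpolation [15, 16], which was used for this purpose in the study of critical points of Gaussian fields [9]. The new ingredient is a second family of vector fields, which act with a fixed sign and dominate the interpolation errors. They lead to bounds that do not depend on the number of inequalities.

Section 2 treats differentiability and Section 3 stability. Section 4 contains the application, and two auxiliary lemmas are proved in the Appendix.

## 2 Differentiability Properties of Probability Functions

Our object is the function

$$h(u):=\mathbb P\big(g(u,\xi,x)\ge b(x)\quad\forall x\in C\big)\qquad(u\in O).\tag{1}$$

Here $O$ is an open convex subset of a Banach space $U$, and $\xi$ takes values in a separable Banach space $Z$. The set $C\subset\mathbb R^d$ is compact, and $b:C\to\mathbb R$ is bounded. We fix an integer $m\ge1$ and $\beta\in(0,1)$, and assume throughout that $(u,z)\mapsto g(u,z,\cdot)$ is a $C^\infty$ mapping from $O\times Z$ to the Hölder space $C^{2m,\beta}(\mathbb R^d)$.

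Derivatives in $(u,z)$ are denoted by $D$ and derivatives in $x$ by $\nabla$. We write $g_x=g(\cdot,\cdot,x)$, and $Vf=D_zf\,V$ for a vector field $V$ with values in $Z$. The space $C^{m,1}(O)$ consists of the functions whose Fréchet derivatives up to order $m$ are bounded and Lipschitz continuous.

The set of almost active points is

$$\mathcal A_\varepsilon(u,z):=\{x\in C\mid g(u,z,x)-b(x)\le\varepsilon\}$$

if $g(u,z,\cdot)-b\ge-\varepsilon$ on all of $C$, and $\mathcal A_\varepsilon(u,z):=\emptyset$ otherwise. A set $Y$ is *$\eta$-sparse* if $1\le|Y|\le m+1$ and its points have mutual distances at least $\eta$. For a finite-dimensional Euclidean space $E\subseteq Z$, consider the linear map

$$E\ni\zeta\mapsto\big(\nabla^iD_zg(u,z,x)\zeta\big)_{x\in Y,\ 0\le i\le 2m}\tag{2}$$

into the corresponding product of spaces of symmetric tensors. We call the elements of this product *jets*. Let $\sigma_E(u,z,Y)$ be the radius of the largest centered ball in the image of the unit ball. Thus $\sigma_E>0$ exactly when (2) is onto.

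We begin with a finite-dimensional estimate. Let $Z=\mathbb R^s$ carry the standard Gaussian measure $\gamma$. Let $\rho\ge0$ be smooth with $\|\rho\|_{C^{m+2}}\le1$, and put

$$h_\rho(u):=\int_{\{z\mid g(u,z,\cdot)\ge b\text{ on }C\}}\rho\,d\gamma,\qquad W:=\{z\mid\operatorname{dist}(z,\operatorname{supp}\rho)<1\}.$$

**Proposition 1** *There are $c_0,c>0$, depending only on $m,d,\beta$, with the following property. Assume that*

1. *$L\ge1$ bounds $\operatorname{diam}C$ and, on $O\times W$, the norms of $D^ig$ for $0\le i\le m+2$.*
2. *There are numbers $0<\varepsilon_j\le\eta_j\le1$ $(j=0,\dots,m)$ with $\eta_{j+1}=(c_0\varepsilon_j/L)^{1/\beta}$ such that $\sigma_{\mathbb R^s}(u,z,Y)\ge\varepsilon_j$ whenever $u\in O$, $z\in\operatorname{supp}\rho$ and $Y\subseteq\mathcal A_{\varepsilon_j}(u,z)$ is $(\eta_j/2)$-sparse.*

*Then, for every $K\ge s+1/\eta_{m+1}$,*

$$\|h_\rho\|_{C^{m,1}(O)}\le K^c\gamma(W)^{1/2}.$$

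*Proof* Put $\eta_*:=\eta_{m+1}$ and $\varpi(z):=K(1+|z|)$. The exponent $c$ may change from line to line, and $X\lesssim X'$ means $X\le K^c\gamma(W)^{1/2}X'$. By the Cauchy–Schwarz inequality and $s\le K$, we have $\int_W\varpi^Nd\gamma\lesssim1$ for each fixed $N$. We write $\operatorname{div}_\gamma V=\operatorname{div}V-z\cdot V$.

*Step 1: Grouping points.* A *frame* consists of an index $j\le m$ and an $\eta_j$-sparse subset of $C$. Its *balls* $B_i$ are the closed balls of radius $10\eta_{j+1}$ around these points. For $c_0\le1/40$, their mutual distances are at least $\eta_j/2$. The *core* is the union of the concentric closed balls of radius $2\eta_{j+1}$. A frame *carries* a tuple of points if the tuple lies in the core and meets every $B_i$.

There is a family of at most $K^c$ frames such that each nonempty tuple of at most $m+1$ points of $C$ is carried by one of them. Indeed, replace the points by nearest points of a fixed $\eta_*$-net of $C$. Among these, choose maximal $\eta_j$-separated subsets $Y_0\subseteq\dots\subseteq Y_{m+1}$. Then $Y_j=Y_{j+1}$ for some $j\le m$, and $(j,Y_j)$ carries the tuple.

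*Step 2: Two families of vector fields.* Fix a frame. Let $\mathcal S$ be the set of $(u,z)\in O\times\operatorname{supp}\rho$ for which every $B_i$ meets $\mathcal A_{\eta_*}(u,z)$, and let $\mathcal N\subseteq O\times W$ be its open $\eta_*$-neighborhood. Given lists of nodes $\Xi_i\in B_i^{2m+1}$, define

$$T(u,z)\zeta:=\big(N_{\Xi_i}(D_zg(u,z,\cdot)\zeta)\big)_i ,$$

where $N_\Xi$ is the averaged jet of Lemma 1 in the Appendix.

On $\mathcal N$, the map $T$ differs by at most $c_1L\eta_{j+1}^\beta=c_1c_0\varepsilon_j$ from a map (2) to which assumption 2 applies. Here and below, $c_1$ denotes constants depending only on $m$ and $d$. For small $c_0$, the right inverse $T^+=T^*(TT^*)^{-1}$ therefore has norm at most $2/\varepsilon_j$. Its derivatives up to order $m+1$ are bounded by $K^c$, and so are those of the fields constructed next.

For polynomials $\pi_i$ of degree at most $2m$, put $V:=T^+(N_{\Xi_i}\pi_i)_i$. Then $N_{\Xi_i}(Vg-\pi_i)=0$, and $\nabla^{2m}\pi_i$ is constant. Lemma 1 gives

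$$\|Vg-\pi_i\|_{C^{2m}(B_i)}\le c_1L|V|\eta_{j+1}^\beta\le c_1c_0\max_l\|\pi_l\|_{C^{2m}(B_l)}.\tag{3}$$

Now let $I$ be a possibly empty tuple of at most $m$ distinct points of $C$ in the core, and set

$$q_I(x):=\prod_{x'\in I}|x-x'|^2 .$$

Let $\Xi_i$ list each point of $I\cap B_i$ twice, followed by copies of the center, and take $\pi_i=q_{I\cap B_i}$. By (3) and Lemma 1, $|Vg-\pi_i|\le\pi_i/2$ on $B_i$ if $c_0$ is small. Hence $Q_I:=2L^{2m}V$ satisfies

$$Q_Ig_x=0\quad(x\in I),\qquad Q_Ig_x\ge q_I(x)\quad\Big(x\in C\cap\bigcup_iB_i\Big).\tag{4}$$

For $v\in U$ with $\|v\|\le1$, use the same nodes to define

$$P_{I,v}:=T^+(N_{\Xi_i}\partial_vg)_i,\qquad R_{I,v}:=\partial_vg-P_{I,v}g .$$

The identities $N_{\Xi_i}R_{I,v}=0$ hold throughout $\mathcal N$, so they also hold for all derivatives of $R_{I,v}$ in $(u,z)$. We apply Lemma 1 on each $B_i$. Since a point of $I$ that does not lie in the same ball as $x$ has distance at least $\eta_*$ from $x$, we obtain

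$$\|D^lR_{I,v}(\cdot,\cdot,x)\|\le K^cq_I(x)\qquad(x\in C,\ 0\le l\le m+1).\tag{5}$$

*Step 3: Smoothing.* Let $A\subseteq C$ be finite and so large that

$$\min_A(g-b)\le\inf_C(g-b)+\eta_*/4\quad\text{on }O\times W.$$

To find such a set, divide $C$ into small pieces and choose a near-maximizer of $b$ in each. Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,-\eta_*/4]$ and $\theta=1$ on $[0,\infty)$. For $G_x:=g_x-b(x)$ and ordered tuples $I$ of distinct points of $A$, put

$$\Theta_I:=\prod_{x\in I}\theta'(G_x)\prod_{x\in A\setminus I}\theta(G_x)\ge0,\qquad F(u):=\int\rho\,\Theta_\emptyset\,d\gamma .$$

If $(u,z)\in\operatorname{supp}\Theta_I$ and $z\in\operatorname{supp}\rho$, then $I\subseteq\mathcal A_{\eta_*}(u,z)$. Consequently, $(u,z)$ lies in the set $\mathcal S$ of any frame that carries $I$ or an initial segment of $I$.

Write $Ix$ for $I$ with $x$ appended. For a vector field $X$ in the variables $(u,z)$, the product rule shows that

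$$XG_x=0\quad\forall x\in I\quad\Longrightarrow\quad X\Theta_I=\sum_{x\in A\setminus I}(XG_x)\,\Theta_{Ix}.\tag{6}$$

Define weights recursively by $q(\emptyset)=1$ and $q(Ix)=q(I)q_I(x)$.

*Step 4: A bound independent of $A$ and $\theta$.* We claim that, for each fixed $N$,

$$\sum_{|I|=n}q(I)\int_{\operatorname{supp}\rho}\varpi^N\Theta_I\,d\gamma\lesssim1\qquad(1\le n\le m+1).\tag{7}$$

By Step 1, it suffices to sum over the tuples carried by one frame. Fix $u$, let $S$ be the section of $\mathcal S$ at $u$, and put

$$\chi(z):=\big(1-2\operatorname{dist}(z,S)/\eta_*\big)_+ .$$

Let $A'$ be the part of $A$ in the core, and define $\Theta'_I$ with $A'$ in place of $A$. Then $\Theta_I\le\Theta_I'$, so it is enough to bound

$$M_n(N):=\sum_{I\subseteq A',\,|I|=n}q(I)\int\chi^{n+1}\varpi^N\Theta'_I\,d\gamma .$$

For $|I|=n\le m$, relations (4) and (6) give $\sum_{x\in A'\setminus I}q_I(x)\Theta'_{Ix}\le Q_I\Theta'_I$. Integrating by parts, we get

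$$M_{n+1}(N)\le-\sum_{|I|=n}q(I)\int\operatorname{div}_\gamma\big(\chi^{n+2}\varpi^NQ_I\big)\,\Theta_I'\,d\gamma\le M_n(N+c).$$

Since $M_0(N)\le\int_W\varpi^Nd\gamma\lesssim1$, the claim follows.

*Step 5: Differentiation.* For unit vectors $v_1,\dots,v_n\in U$ and $n\le m+1$, we show that

$$\partial_{v_n}\cdots\partial_{v_1}F=\sum_{1\le|I|\le n}q(I)\int a_I\Theta_I\,d\gamma .\tag{8}$$

Here $a_I$ is smooth near $\operatorname{supp}\Theta_I\cap(O\times\operatorname{supp}\rho)$, vanishes for $z\notin\operatorname{supp}\rho$, and has derivatives up to order $m+2-n$ bounded by $\varpi^c$. The products $a_I\Theta_I$ are extended by zero.

For $n=1$, take $a_x=\rho\,\partial_{v_1}g_x$. For the induction step, construct $P_{I,v}$ in a frame carrying $I$; by Step 3, it is defined wherever it is needed. By (5), we may apply (6) to $X=\partial_v-P_{I,v}$. This yields

$$\partial_v\int a_I\Theta_I\,d\gamma=\int\big(\partial_va_I-\operatorname{div}_\gamma(a_IP_{I,v})\big)\Theta_I\,d\gamma+\sum_{x\in A\setminus I}q_I(x)\int a_I\frac{R_{I,v}(x)}{q_I(x)}\Theta_{Ix}\,d\gamma .$$

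By (5), the new coefficients have the required bounds. This proves (8).

Together, (7) and (8) give $\|F\|_{C^{m+1}(O)}\lesssim1$. Let $\theta$ decrease to the indicator of $[0,\infty)$, and then let $A$ increase through the finite subsets of $C$. Then $F\to h_\rho$ pointwise, since every intersection of closed subsets of $\mathbb R^s$ equals a countable subintersection. Directional derivatives of order at most $m$ are uniformly approximated by finite differences, so they converge too. The limits inherit the Taylor and Lipschitz estimates, which completes the proof. □

In finite dimensions, a purely qualitative condition suffices.

**Theorem 1** *In (1), let $b$ be continuous and let $\xi$ have a compactly supported $C^\infty$ density on $Z=\mathbb R^s$. Let $\bar u\in O$. Assume that (2), with $E=\mathbb R^s$ and $u=\bar u$, is onto for every $z$ in the support of the density and every nonempty $Y\subseteq\mathcal A_0(\bar u,z)$ with $|Y|\le m+1$. Then $h$ is of class $C^{m,1}$ on a ball around $\bar u$.*

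*Proof* Up to a constant factor, $h=h_\rho$ with $\rho$ compactly supported. As $\bar W$ is compact, assumption 1 of Proposition 1 holds on a ball around $\bar u$.

Put $\eta_0=1$. Given $\eta_j$, assumption 2 holds for some $\varepsilon_j$ on a smaller ball. Otherwise there would be $u_n\to\bar u$, $z_n\in\operatorname{supp}\rho$ and $(\eta_j/2)$-sparse sets $Y_n\subseteq\mathcal A_{1/n}(u_n,z_n)$ with $\sigma(u_n,z_n,Y_n)\to0$. A convergent subsequence would contradict the hypothesis. After $m+1$ such steps, Proposition 1 applies. □

*Remark 1* The order is optimal. Let $C$ consist of $m+2$ points at which $g-b$ equals $z_1,\dots,z_{m+1}$ and $u-z_1-\dots-z_{m+1}$. Let the higher spatial derivatives at these points be further, distinct coordinates of $z$. Then Theorem 1 applies. If the density is positive at the origin, $h(u)$ vanishes for $u\le0$ and is of exact order $u^{m+1}$ as $u\downarrow0$. So $h\notin C^{m+1}$.

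For Gaussian fields, the polynomial dependence on $K$ in Proposition 1 takes the place of compactness. Put $\Lambda(z):=e^{1+\|z\|}$.

**Theorem 2** *Let some power $\|\cdot\|^N$ of the norm of $Z$ be a continuous polynomial, and let $\xi$ be centered Gaussian with Cameron–Martin space $H$. Assume that there is $\mu\ge1$ such that*

1. *$\|D^ig(u,z)\|\le\Lambda(z)^\mu$ on $O\times Z$ for $0\le i\le m+2$.*
2. *For every $\eta\in(0,1/2]$ there is a subspace $H_\eta\subseteq H$ of dimension at most $\eta^{-\mu}$, equipped with the norm of $H$, such that $\sigma_{H_\eta}(u,z,Y)\ge\eta^\mu$ whenever $u\in O$, $\Lambda(z)\le1/\eta$ and $Y\subseteq\mathcal A_{\eta^\mu}(u,z)$ is $\eta$-sparse.*

*Then $h\in C^{m,1}(O)$.*

*Proof* Constants may now depend on the data. Using the function $(1+\|z\|^N)^{1/N}$, choose a smooth partition of unity $(\rho_n)_{n\ge1}$ with uniformly bounded derivatives and with $|\,\|z\|-n|\le2$ on $\operatorname{supp}\rho_n$. Inserting $\rho_n(\xi)$ into (1) gives a decomposition $h=\sum_nh_n$.

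Fix $n$. Put $L=e^{cn}$ with $c$ large, $\eta_0=1/L$ and $\varepsilon_j=(\eta_j/2)^\mu$, where $\eta_{j+1}$ is defined as in Proposition 1. Let $k_1,\dots,k_s$ be an orthonormal basis of $\sum_{j\le m}H_{\eta_j/2}$. Then $s+1/\eta_{m+1}\le K:=e^{c'n}$.

We can write $\xi=\xi'+\sum_i\zeta_ik_i$ with a standard Gaussian vector $\zeta$ independent of $\xi'$. For each value of $\xi'$, Proposition 1 applies in the variable $\zeta$, with a constant multiple of $\rho_n$ as the weight. Since $H$ embeds continuously in $Z$, we have $|\,\|z\|-n|\le c$ on the corresponding set $W$. Integration over $\xi'$ gives

$$\|h_n\|_{C^{m,1}(O)}\le e^{cn}\,\mathbb P(\|\xi\|\ge n-c)^{1/2}.$$

By Fernique's theorem [6], the probability is at most $ce^{-n^2/c}$. Hence the series converges in $C^{m,1}(O)$. □

## 3 Stability under Model Errors

In computations, $g$ is replaced by an approximation $g+e$. The error of a discretization is typically small in the maximum norm but oscillates rapidly in $x$. We therefore impose no regularity in $x$. We assume only that each $e(\cdot,\cdot,x)$ is of class $C^2$ and that, for some $\mu$,

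$$|e|+\|De\|\le\delta\Lambda(z)^\mu,\qquad\|D^2e\|\le\Lambda(z)^\mu\qquad\text{on }O\times Z\times C.\tag{9}$$

Let $\tilde h$ and $\tilde h_\rho$ be defined with $g+e$ in place of $g$. These functions need not be differentiable.

**Proposition 2** *In the setting of Proposition 1, with $c_0$ sufficiently small and $c$ sufficiently large, let $|e|+\|De\|\le\delta\le K^{-c}$ and $\|D^2e\|\le K$ on $O\times W\times C$. Then*

$$\|\tilde h_\rho-h_\rho\|_{C^{0,1}(O)}\le\delta K^c\gamma(W)^{1/2}.$$

*Proof* We keep the notation of the proof of Proposition 1. To connect the two systems, we impose both of them, with offsets. For $t\in[0,1]$ and $x\in A$, put

$$G_{(x,0)}:=g_x-b(x)+t\delta,\qquad G_{(x,1)}:=g_x+e_x-b(x)+(1-t)\delta .$$

Indices in $A\times\{0,1\}$ are denoted by $k,l$, and their first components by $x_k,x_l$. Define $\Theta_\emptyset,\Theta_k,\Theta_{kl}$ and $F(t,u)$ as before. Since $2\delta\le\eta_*/4$, the statement on supports in Step 3 remains true.

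At $t=0$ the second group of inequalities is redundant, and at $t=1$ the first is. Thus $F(0,\cdot)\to h_\rho$ and $F(1,\cdot)\to\tilde h_\rho$ in the limit of Step 5. It suffices to show that, for fixed $u$ and $\|v\|\le1$,

$$|F(1,u)-F(0,u)|\lesssim\delta,\qquad|\partial_vF(1,u)-\partial_vF(0,u)|\lesssim\delta .\tag{10}$$

*Step 1: A substitute for (7).* Fix a frame, and let $J$ be the set of indices whose base points lie in its balls. Let $V,V'$ be fields as in (3), where $V$ belongs to the constant polynomials $\pi_i=2$. Then $VG_k\ge1$ on $\mathcal N$ for $k\in J$. With $\nu_k:=V'G_k/VG_k$, we claim that

$$\sum_{k\in J}\int_S\varpi^N\Theta_k\,d\gamma+\sum_{k\ne l\in J}\int_S\varpi^N(\nu_k-\nu_l)^2\Theta_{kl}\,d\gamma\lesssim1.\tag{11}$$

Form $\Theta'$ from the indices in $J$ alone. We have $\sum_k\Theta_k'\le V\Theta'_\emptyset$, so integration by parts gives $\sum_k\int\chi^2\varpi^N\Theta'_k\,d\gamma\lesssim1$. Next, the field $X_l:=(V'G_l)(V'-\nu_lV)$ annihilates $G_l$ and has $C^1$ norm at most $K^c$. By (6) and symmetrization,

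$$\sum_lX_l\Theta_l'=\sum_{k\ne l}\nu_l(\nu_k-\nu_l)(VG_k)(VG_l)\Theta'_{kl}=-\frac12\sum_{k\ne l}(\nu_k-\nu_l)^2(VG_k)(VG_l)\Theta'_{kl}.$$

Multiplying by $\chi^3\varpi^N$ and integrating by parts on the left proves (11).

Call a pair $k,l$ *distant* if $|x_k-x_l|>4\eta_1$. A frame that carries such a pair has two balls. If $V'$ belongs to the constants $2$ and $-2$, then $|\nu_k-\nu_l|\ge1/2$. Summing (11) over frames, we find

$$\sum_k\int_{\operatorname{supp}\rho}\varpi^N\Theta_k\,d\gamma+\sum_{k,l\text{ distant}}\int_{\operatorname{supp}\rho}\Theta_{kl}\,d\gamma\lesssim1 .\tag{12}$$

Since $|\partial_tF|\le\delta\sum_k\int\rho\Theta_k\,d\gamma$, the first estimate in (10) follows.

*Step 2: Recovering the base point from the gradient.* We have $\partial_vF=\sum_k\int\rho\,(\partial_vG_k)\Theta_k\,d\gamma$. Insert a smooth partition of unity on $C$ with at most $K^c$ members. We treat one member $\psi$, which we may assume to be supported within distance $2\eta_1$ of some $\hat x\in C$ and to satisfy $\|\psi\|_{C^2}\le K^c$.

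Consider the frame $(0,\{\hat x\})$ with its ball $B$, and place all nodes at $\hat x$. Let $V_0,V_1,\dots,V_d$ belong to the polynomials $2$ and $2(x-\hat x)_i$. By (3), the map

$$\nu(z,x):=(V_ig_x/V_0g_x)_{i=1}^d$$

satisfies $\nu(z,\hat x)=0$ and $|\nabla\nu-\mathrm{Id}|\le1/10$ on $B$. It is therefore a diffeomorphism in $x$, and its image contains the centered ball of radius $9\eta_1$. Define $\mathcal H$ by

$$\mathcal H(z,\nu(z,x))=\psi(x)\,\partial_vg_x/V_0g_x ,$$

and extend it by zero in its second argument. Its $C^2$ norm is at most $K^c$.

For $x_k\in B$, let $\nu_k$ now be the vector $(V_iG_k/V_0G_k)_{i=1}^d$, and put

$$\phi_k:=(V_0G_k)\,\mathcal H(z,\nu_k),\qquad P_k:=\mathcal H(z,\nu_k)V_0+\sum_{i=1}^d\partial_{\nu_i}\mathcal H(z,\nu_k)\,(V_i-\nu_{k,i}V_0).$$

For $x_k\notin B$, put $\phi_k=0$ and $P_k=0$. None of these objects depends on $t$. Because $|\nu_k-\nu(z,x_k)|\le K^c\delta$, both $\phi_k$ and $P_k$ vanish unless $|x_k-\hat x|\le3\eta_1$. Moreover,

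$$|\phi_k-\psi(x_k)\partial_vG_k|\le K^c\delta,\qquad P_kG_k=\phi_k .\tag{13}$$

Taylor's formula for $\mathcal H(z,\cdot)$ gives

$$|\phi_k-P_lG_k|\le K^c|\nu_k-\nu_l|^2\qquad(x_k,x_l\in B).\tag{14}$$

If one of $x_k,x_l$ lies outside $B$, the left-hand side of (14) is at most $K^c$, and it vanishes unless the pair is distant.

*Step 3: Conclusion.* By (12) and (13), it remains to show that $E(t):=\sum_k\int\rho\,\phi_k\Theta_k\,d\gamma$ satisfies $|E'(t)|\lesssim\delta$. Using $P_lG_l=\phi_l$, we compute

$$E'(t)=\sum_l(\partial_tG_l)\int\rho\Big(P_l\Theta_l+\sum_{k\ne l}(\phi_k-P_lG_k)\Theta_{kl}\Big)d\gamma,\qquad\partial_tG_l=\pm\delta .$$

All nonzero integrands are supported in $S$. We integrate the terms $P_l\Theta_l$ by parts and apply (12). The remaining terms are bounded by (11), (12) and (14). This proves (10). □

**Theorem 3** *Let the assumptions of Theorem 2 hold, or those of Theorem 1 with $O$ replaced by a small ball around $\bar u$. For every $\mu$ there is $c$ such that (9) implies, for all $u,u'\in O$,*

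$$|(\tilde h-h)(u)|\le c\delta,\qquad|(\tilde h-h)(u)-(\tilde h-h)(u')|\le c\delta\big(\|u-u'\|+\delta\big).\tag{15}$$

*Proof* We may assume that $\delta$ is small. In the setting of Theorem 1, Proposition 2 applies directly.

In the setting of Theorem 2, it applies to all terms $h_n$ with $e^{cn}\delta\le1$, where $c$ is large. Their contribution to $\tilde h-h$ has $C^{0,1}$ norm at most $c\delta\sum_ne^{cn-n^2/c}$. By Fernique's theorem, the remaining terms contribute at most $c\exp(-|\log\delta|^2/c)\le c'\delta^2$ in the maximum norm. □

We now compare the problems

$$\min\{f(u)\mid u\in U_0,\ h(u)\ge p\},\qquad\min\{\tilde f(u)\mid u\in U_0,\ \tilde h(u)\ge p\}.\tag{16}$$

Here $U_0\subseteq O$ is convex, $f\in C^{1,1}(O)$, and $\tilde f-f$ has Lipschitz constant at most $\delta$.

**Theorem 4** *In the setting of Theorem 3, let $u^*\in U_0$ satisfy $h(u^*)=p$, and assume:*

1. *There is $v$ with $u^*\pm v\in U_0$ and $Dh(u^*)v\ne0$.*
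2. *There are $\lambda,\varrho,\varrho'>0$ such that, for $u\in U_0$ near $u^*$,*
$$f(u)-\lambda(h(u)-p)+\varrho(h(u)-p)^2\ge f(u^*)+\varrho'\|u-u^*\|^2.\tag{17}$$

*Then there are a neighborhood $\mathcal U$ of $u^*$ and a constant $c$ with the following property. For all small $\delta$ in (9), the second problem in (16), restricted to $\mathcal U$, is feasible, and each of its $\delta^2$-optimal solutions $\tilde u$ satisfies*

$$\|\tilde u-u^*\|\le c\delta .$$

Condition (17) is the augmented Lagrangian form of the usual second-order sufficient condition with a positive multiplier. Once (15) is available, the proof follows a standard pattern; compare [7].

*Proof* Put $w:=(\tilde h-h)(u^*)=O(\delta)$. By assumption 1, for any fixed $c'$ and small $\delta$ there is $u'=u^*+tv\in U_0$ with $h(u')=p-w+c'\delta^2$. Here $|t|\le c\delta$ with $c$ independent of $c'$. By (15), $\tilde h(u')\ge p$ if $c'$ is large. By (17), the derivative of $f-\lambda h$ at $u^*$ in direction $v$ vanishes. Hence

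$$f(u')\le f(u^*)-\lambda w+c\delta^2 .$$

Let $\Delta:=\|\tilde u-u^*\|$ and $\vartheta:=h(\tilde u)-p+w$. Feasibility and near-optimality of $\tilde u$ give

$$\vartheta\ge-c\delta(\Delta+\delta),\qquad f(\tilde u)\le f(u')+c\delta(\Delta+\delta).$$

Inserting $\tilde u$ into (17), we obtain

$$\varrho'\Delta^2\le c\delta(\Delta+\delta)-\lambda\vartheta+2\varrho\vartheta^2 .$$

If $\mathcal U$ and $\delta$ are small, then $2\varrho|\vartheta|\le\lambda$, so the last two terms together are at most $2\lambda\max\{-\vartheta,0\}$. Thus $\Delta^2\le c\delta(\Delta+\delta)$, and the assertion follows. □

*Remark 2* The linear rate is an effect of the noise. Consider the deterministic problem of minimizing $(u_1-1)^2+u_2^2$ subject to $u_1+u_2x\le x^2$ for $|x|\le1$. Its solution is $0$, and quadratic growth holds. Interpolate $x^2$ linearly on a grid of width $5\tau$ with adjacent nodes $-2\tau$ and $3\tau$. The error is of order $\delta=\tau^2$, but the solution moves to $(6\tau^2,\tau)$. This loss of a square root is well known in semi-infinite programming [18].

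## 4 Application to an Elliptic Equation with a Random Coefficient

We take the boundary control problem of [8], add a nonlinear term, and let the coefficient be random:

$$\begin{aligned}-\nabla\cdot(\kappa\nabla y)+\Phi(y)&=r&&\text{in }\mathcal D,\\ \kappa\,\partial_ny+\alpha y&=u&&\text{on }\partial\mathcal D,\end{aligned}\qquad\kappa=\exp(a_0+\xi).\tag{18}$$

The following assumptions hold throughout this section.

**(A1)** $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded $C^\infty$ domain, $\alpha>0$ and $a_0,r\in C^\infty(\bar{\mathcal D})$. The function $\Phi\in C^\infty(\mathbb R)$ is nondecreasing, $\Phi(0)=0$, and each of its derivatives grows at most polynomially.

**(A2)** $U$ embeds continuously in $C^{2m-1,\beta}(\partial\mathcal D)$ and contains the constants. The set $O$ is bounded.

**(A3)** The bound $\bar y$ is constant, $\min r>\Phi(\bar y)$, and $\sup_{u\in O}\max u<\alpha\bar y$.

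Assumption (A3) says that, at the critical temperature, the body is heated in the interior and cooled at the boundary.

We take $Z=W^{2m-1+\beta',N}(\mathcal D)$ with $\beta<\beta'<1$, where the even integer $N$ is so large that $Z\subset C^{2m-1,\beta}(\bar{\mathcal D})$. The $N$-th power of the Sobolev–Slobodeckij norm is a continuous polynomial.

### 4.1 The State Equation

We use Stampacchia's maximum estimate [17] in the following form. Let $V\ge0$ be bounded, let $q>d$, and suppose that $w\in H^1(\mathcal D)$ satisfies

$$\int_{\mathcal D}(\kappa\nabla w\cdot\nabla\varphi+Vw\varphi)+\alpha\int_{\partial\mathcal D}w\varphi=\int_{\mathcal D}(F_1\cdot\nabla\varphi+F_2\varphi)+\int_{\partial\mathcal D}F_3\varphi\tag{19}$$

for all $\varphi\in H^1(\mathcal D)$. Then

$$\|w\|_\infty\le c\,(1+\|1/\kappa\|_\infty)\big(\|F_1\|_{L^q}+\|F_2\|_{L^q}+\|F_3\|_\infty\big),\tag{20}$$

where $c$ depends only on $\mathcal D$, $\alpha$ and $q$. The coefficients enter the truncation argument only through the coercivity constant.

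**Proposition 3** *For $u\in O$ and $\xi=z\in Z$, equation (18) has a unique solution $y(u,z)\in C^{2m,\beta}(\bar{\mathcal D})$. The solution map is $C^\infty$, and $\|D^iy(u,z)\|\le\Lambda(z)^{c_i}$ for each $i\ge0$.*

*Proof* Existence, uniqueness and regularity are classical for monotone $\Phi$, so we only track the constants. Writing $\Phi(y)=Vy$ with $V\ge0$, we get $\|y\|_\infty\le\Lambda^c$ from (20). With $a=a_0+z$, the equation becomes

$$-\Delta y=\nabla a\cdot\nabla y+e^{-a}(r-\Phi(y)),\qquad\partial_ny=e^{-a}(u-\alpha y).\tag{21}$$

The Schauder estimate for the Neumann Laplacian [11], together with the product and composition estimates in Hölder spaces, gives

$$\|y\|_{2m,\beta}\le\Lambda^c(1+\|y\|_{2m-1,\beta}).$$

The interpolation inequality $\|y\|_{2m-1,\beta}\le\epsilon\|y\|_{2m,\beta}+c\epsilon^{-c}\|y\|_\infty$ then yields $\|y\|_{2m,\beta}\le\Lambda^c$.

The same argument, with $V=\Phi'(y)$, bounds the inverse of the linearization of (21) by $\Lambda^c$. The implicit function theorem and repeated differentiation of (21) finish the proof. □

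After applying a bounded extension operator, we are in the setting of (1) with $g=\bar y-y$, $b=0$ and $C=\bar{\mathcal D}$.

### 4.2 The Constraint Qualification

A variation $k$ of $\log\kappa$ acts on the state through the source $\nabla\cdot(k\kappa\nabla y)$. The factor $\nabla y$ vanishes precisely where we need to act, namely at the maxima of $y$. Nevertheless, all jets can be reached there.

**Proposition 4** *For each $l\in\mathbb N$ there is $\mu$ with the following property. For every $\eta\in(0,1/2]$ there is a space $\mathcal K_\eta\subset C_c^\infty(\mathcal D)$ of dimension at most $\eta^{-\mu}$ such that, if $u\in O$, $\Lambda(z)\le1/\eta$ and $Y\subseteq\mathcal A_{\eta^\mu}(u,z)$ is $\eta$-sparse, then every jet of norm at most one is the image under (2) of some $k\in\mathcal K_\eta$ with $\|k\|_{C^l}\le\eta^{-\mu}$.*

*Proof* Put $t=\eta^M$, where $M$ is large. The exponents $c$ below do not depend on $M$. We will take $\mu\ge4M$, so that $y\le\bar y+t^4$ everywhere and $y\ge\bar y-t^4$ on $Y$.

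*Step 1: The state near $x_0\in Y$.* By (A3) and the boundary condition, $\partial_ny\le-\eta^c$ at boundary points where $y$ is close to $\bar y$. Since $\|y\|_{C^2}\le\eta^{-c}$, the state increases by at least $\eta^c$ along the inner normal from such a point. Hence $y\le\bar y-\eta^c$ on $\partial\mathcal D$, and $\operatorname{dist}(x_0,\partial\mathcal D)\ge\eta^c$.

Taylor's formula with increments of length $t^2$, and with symmetric increments of length $t$, gives

$$|\nabla y(x_0)|\le\eta^{-c}t^2,\qquad\nabla^2y(x_0)\preceq\eta^{-c}t^\beta\,\mathrm{Id}.$$

By (21) and (A3), $-\Delta y(x_0)\ge\eta^c$. Let $A\succeq0$ be the negative part of $\nabla^2y(x_0)$. Then $\eta^c\le\operatorname{tr}A\le\eta^{-c}$. On any fixed ball in the variable $X=(x-x_0)/t$, we have

$$\|t^{-1}\nabla y(x_0+tX)+AX\|_{C^{2m-1,\beta}}\le\eta^{-c}t^\beta .\tag{22}$$

*Step 2: Response to a localized variation.* Let $k(x)=k_0(X)$, where $k_0$ ranges over a fixed bounded subset of $C_c^\infty(\mathbb R^d)$. The response $\psi=D_zy\,k$ solves (19) with $V=\Phi'(y)$, $F_1=-k\kappa\nabla y$ and $F_2=F_3=0$. We compare it with $\psi_0(x)=t^2\Psi(X)$, where $\Psi=\Psi_{A,k_0}$ is the function of Lemma 2 in the Appendix. It satisfies

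$$\Delta\Psi=\nabla\cdot(k_0AX),\qquad|\nabla^i\Psi(X)|\le\eta^{-c}(1+|X|)^{1-d-i}.$$

With $\kappa_0=\kappa(x_0)$, the difference $w=\psi_0-\psi$ solves (19) with

$$F_1=k\big(\kappa\nabla y+\kappa_0A(x-x_0)\big)+(\kappa-\kappa_0)\nabla\psi_0,\quad F_2=V\psi_0,\quad F_3=\kappa_0\partial_n\psi_0+\alpha\psi_0 .$$

By (22), the first part of $F_1$ is at most $\eta^{-c}t^{1+\beta}$, and it is supported in a ball of radius $ct$. The second part and $F_2$ are at most $\eta^{-c}t^2(1+|X|)^{1-d}$, and $|F_3|\le\eta^{-c}t^{d+1}$. Taking $d/q=1-\beta/2$ in (20), we obtain

$$\|\psi-\psi_0\|_\infty\le\eta^{-c}t^{2+\beta/2}.$$

Now apply the interior Schauder estimate in the variable $X$, using (22) once more. This gives

$$|t^{i-2}\nabla^i\psi(x_0)-\nabla^i\Psi(0)|\le\eta^{-c}t^{\beta/2}\qquad(i\le2m).\tag{23}$$

On the ball of radius $t$ around another point $x_1\in Y$, the function $\psi$ solves the homogeneous equation, and $|\psi_0|\le\eta^{-c}t^3$. Therefore

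$$|t^{i-2}\nabla^i\psi(x_1)|\le\eta^{-c}t^{\beta/2}\qquad(i\le2m).\tag{24}$$

*Step 3: Conclusion.* Let $\mathcal K$ be the finite-dimensional space of Lemma 2. Let $\mathcal K_\eta$ be spanned by those functions $k_0((\cdot-x')/t)$, with $k_0\in\mathcal K$ and $x'\in t^2\mathbb Z^d\cap\mathcal D$, that are supported in $\mathcal D$. Its dimension is at most $ct^{-2d}$.

For each point of $Y$, use a nearest lattice point $x'$. In the variable $X$, this translates $k_0$ by only $O(t)$. By (23) and (24), the map from $\mathcal K^{|Y|}$ to the scaled jets $(t^{i-2}\nabla^i\psi(x))_{x\in Y,\,i\le2m}$ differs by at most $\eta^{-c}t^{\beta/2}$ from a block diagonal map. By Lemma 2, the latter has a right inverse of norm at most $\eta^{-c}$. For large $M$, the same is true of the former. Undoing the scaling and measuring $k$ in $C^l$ costs a fixed power of $1/t$. □

### 4.3 Lognormal Coefficients and Finite Sum Expansions

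**Theorem 5** *Assume (A1)–(A3). Let $\xi$ be a centered Gaussian element of $Z$ whose Cameron–Martin space $H$ contains $C_c^\infty(\mathcal D)$, with $\|k\|_H\le c\|k\|_{C^l}$ for some $c$ and $l$. Then*

$$h(u)=\mathbb P\big(y(u,\xi,x)\le\bar y\quad\forall x\in\bar{\mathcal D}\big)$$

*belongs to $C^{m,1}(O)$, and Theorem 3 applies. Moreover, $Dh(u)1<0$ whenever $0<h(u)<1$.*

*Proof* Propositions 3 and 4 verify the assumptions of Theorem 2, with $H_\eta=\mathcal K_\eta$.

For the last assertion, write $\xi=\sum_i\zeta_ik_i$ in an orthonormal basis of $H$. The indicator of the feasible event is not almost surely constant, so it depends on some coordinate $\zeta_i$. Hence, with positive probability in the other coordinates, the feasible values of $\zeta_i$ form a nonempty, proper, closed subset of $\mathbb R$. In that case, some feasible value $\zeta^*$ is an endpoint of an open interval of infeasible values.

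By the strong maximum principle and Hopf's lemma, $D_uy\,1>0$ on $\bar{\mathcal D}$. Replacing $u$ by $u-t$, with $t>0$ small, therefore preserves all feasible values. It also makes an interval around $\zeta^*$ feasible, with radius proportional to $t$. Fatou's lemma gives $\liminf_{t\downarrow0}(h(u-t)-h(u))/t>0$. □

*Remark 3* A Matérn field of smoothness $\nu$ has Hölder regularity of every order below $\nu$. Its Cameron–Martin space consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$. With $\beta$ and $\beta'$ small, Theorem 5 thus applies whenever $\nu>2m-1$, for every positive variance and correlation length. In particular, $h$ has a Lipschitz gradient if $\nu>1$ and a Lipschitz Hessian if $\nu>3$.

The same regularity holds for sufficiently long finite expansions of the type used in [8], provided that their coefficients are bounded and have smooth densities.

**Theorem 6** *Assume (A1)–(A3). Let $\varphi_k\in Z$ satisfy $\sum_k\|\varphi_k\|<\infty$, and let their closed span contain $C_c^\infty(\mathcal D)$. Let $\xi_1,\xi_2,\dots$ be independent, with densities in $C^\infty(\mathbb R)$ supported in $[-1,1]$. Then there is $s_0$ such that the probability functions for $\xi=\sum_{k\le s}\xi_k\varphi_k$, $s_0\le s\le\infty$, form a bounded subset of $C^{m,1}(O)$.*

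*Proof* All realizations lie in a fixed ball of $Z$, and the map $\zeta\mapsto\sum_k\zeta_k\varphi_k$ is bounded from $\ell^2$ to $Z$. So the number $L$ in Proposition 1 can be chosen independently of $s$. Choose $\eta_0$ such that $\Lambda\le1/\eta_0$ on this ball.

Given $\eta_j$, apply Proposition 4 with $\eta=\eta_j/2$. Approximate a basis of $\mathcal K_\eta$ by finite combinations of the $\varphi_k$, so closely that the jets of the functions $k$ in that proposition change by at most $1/2$. This gives assumption 2 of Proposition 1 for some $\varepsilon_j>0$, using finitely many modes.

Let $s_0$ be large enough for $j=0,\dots,m$. Condition on the $\xi_k$ with $k>s_0$, apply Proposition 1 in $\mathbb R^{s_0}$, and integrate. □

### 4.4 The Optimization Problem

For a convex set $U_{ad}\subseteq O$, a reduced cost $f\in C^{1,1}(O)$ and $p\in(0,1)$, consider

$$(P)\qquad\min\{f(u)\mid u\in U_{ad},\ h(u)\ge p\}.$$

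Let $(P_\tau)$ be the problem in which the state bound is checked only on a finite set $C_\tau\subset\bar{\mathcal D}$. We assume that every $x\in\bar{\mathcal D}$ lies within distance $\tau^2$ of the convex hull of $\{x'\in C_\tau\mid|x'-x|\le\tau\}$. This holds for the vertices of a regular, boundary-fitted triangulation whose width is a small multiple of $\tau$.

**Corollary 1** *In the setting of Theorem 5, let $u^*$ be a local solution of $(P)$ with $h(u^*)=p$, and let $u^*\pm t\in U_{ad}$ for some constant $t>0$. Then there is a unique $\lambda\ge0$ with*

$$\big(Df(u^*)-\lambda Dh(u^*)\big)(u-u^*)\ge0\quad\forall u\in U_{ad}.$$

*If (17) holds with $U_0=U_{ad}$, then there is a neighborhood of $u^*$ in which $(P_\tau)$ is feasible for small $\tau$, and all $\tau^4$-optimal solutions $u_\tau$ of $(P_\tau)$, restricted to this neighborhood, satisfy*

$$\|u_\tau-u^*\|_U\le c\tau^2 .$$

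*Proof* Since $Dh(u^*)1\ne0$, Robinson's constraint qualification holds, and a multiplier exists [7]. Testing with $u=u^*\pm t$ shows that it is unique.

For each $x\in\bar{\mathcal D}$, choose convex weights $\lambda_i(x)$ and points $x_i\in C_\tau$ as in the assumption on $C_\tau$. For $x\in C_\tau$, use $x$ itself. Put $e_x=\sum_i\lambda_i(x)g_{x_i}-g_x$. Then $g+e\ge0$ on $\bar{\mathcal D}$ if and only if $g\ge0$ on $C_\tau$. By Taylor's formula and Proposition 3, (9) holds with $\delta=\tau^2$. Theorem 4 now applies. □

## 5 Conclusions

When the noise acts independently at a few active points, taking the probability removes the nonsmoothness of a pointwise constraint up to a prescribed order. At regular solutions with quadratic growth, it also removes the square root from the perturbation estimate. For the boundary control problem (18), under (A1)–(A3), a sufficiently smooth and rich random conductivity produces both effects by itself.

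Several questions remain open. We have not treated rough coefficients, controls in $H^{1/2}(\partial\mathcal D)$, or nonconstant bounds in (18). Theorem 4 reduces the finite element analysis of optimal controls to the maximum norm estimates (9) for the state, together with the error in the cost. We have verified (9) only for the discretization of the constraint.

## Appendix

For points $x_0,\dots,x_i$, let $\langle\phi\rangle_{x_0,\dots,x_i}$ be the mean of $\phi(\sum_lt_lx_l)$, where $(t_0,\dots,t_i)$ is uniformly distributed on the unit simplex. For $\Xi=(x_0,\dots,x_{2m})$, the averaged jet is

$$N_\Xi f:=\big(\langle\nabla^if\rangle_{x_0,\dots,x_i}\big)_{i=0}^{2m}.$$

If all nodes coincide, it is the ordinary jet.

**Lemma 1** *Let $B$ be a closed ball of diameter at most one, $\Xi\in B^{2m+1}$ and $f\in C^{2m}(B)$. If $N_\Xi f=0$, then, for $x\in B$ and $0\le i\le2m$,*

$$|f(x)|\le\sup_B|\nabla^if|\prod_{l<i}|x-x_l|,\qquad\sup_B|\nabla^if|\le\operatorname{osc}_B\nabla^{2m}f .$$

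*Proof* The Newton form of Kergin interpolation [16] is the identity

$$\begin{aligned}f(x)={}&\sum_{n<i}\frac1{n!}\langle\nabla^nf\rangle_{x_0,\dots,x_n}[x-x_0,\dots,x-x_{n-1}]\\&+\frac1{i!}\langle\nabla^if\rangle_{x_0,\dots,x_{i-1},x}[x-x_0,\dots,x-x_{i-1}].\end{aligned}$$

The sum vanishes, which gives the first estimate. Each $\nabla^if$ has mean zero with respect to a probability measure on $B$, so its supremum is at most its oscillation. For $i<2m$, this oscillation is at most $\sup_B|\nabla^{i+1}f|$. The second estimate follows. □

**Lemma 2** *Let $d\in\{2,3\}$, and let $\Gamma$ be the standard fundamental solution of $\Delta$. For $k\in C_c^\infty(\mathbb R^d)$ and a symmetric matrix $A$, put $\Psi_{A,k}:=\Gamma*\nabla\cdot(kAX)$. There are a finite-dimensional normed space $\mathcal K\subset C_c^\infty(\mathbb R^d)$ and a constant $c$ such that, for every nonzero $A\succeq0$, the map*

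$$\mathcal K\ni k\mapsto(\nabla^i\Psi_{A,k}(0))_{i\le2m}$$

*has a right inverse of norm at most $c/\operatorname{tr}A$.*

*Proof* The map is linear in $A$, and the set $\{A\succeq0\mid\operatorname{tr}A=1\}$ is compact. It therefore suffices to prove, for each fixed $A$, that the map is onto when defined on all of $C_c^\infty(\mathbb R^d)$.

Suppose that $\sum_{\mathbf n}c_{\mathbf n}\partial^{\mathbf n}\Psi_{A,k}(0)=0$ for all $k$. Then the distribution $w:=\sum_{\mathbf n}(-1)^{|\mathbf n|}c_{\mathbf n}\partial^{\mathbf n}\Gamma$ satisfies $AX\cdot\nabla w=0$. Away from the origin, $w$ is thus constant along the curves $t\mapsto e^{tA}X$. These tend to infinity whenever $AX\ne0$.

At infinity, $w=c_{\mathbf 0}\Gamma+o(1)$. For $d=2$, this forces $c_{\mathbf 0}=0$, so $w$ tends to zero in both dimensions. Hence $w$ vanishes on a dense set, and therefore everywhere outside the origin. It is then a finite sum $\sum_{\mathbf n}w_{\mathbf n}\partial^{\mathbf n}\delta_0$ of derivatives of the Dirac measure.

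In coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, we have

$$AX\cdot\nabla\,\partial^{\mathbf n}\delta_0=-\sum_{i=1}^d\lambda_i(n_i+1)\,\partial^{\mathbf n}\delta_0 .$$

The factor on the right is nonzero, because $A\succeq0$ and $A\ne0$. Thus $w=0$. Applying $\Delta$ shows that all $c_{\mathbf n}$ vanish. □
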